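# A CONVERSE TO THE VAN TREES INEQUALITY IN ABSTRACT INVERSE ESTIMATION, WITH APPLICATION TO DECONVOLUTION ON ABELIAN GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The van Trees inequality bounds the minimax risk of an inverse estimation problem from below. We prove a converse for every injective linear operator and every bounded convex parameter set, under a second moment condition and a Hellinger condition on the data. The minimax mean integrated square error and the best van Trees bound over Lipschitz submodels are of the same order whenever either is of regularly varying order with index $-r$, $r>1/2$. For the unit ball of a Banach space of type $p>1$, Gaussian priors suffice and the condition becomes $r>1-p/2$. Neither threshold can be lowered. The results apply to indirect regression and, under a domination condition, to density deconvolution on locally compact Abelian groups. For translation invariant balls of type $p>1$ on compact groups they yield a formula for the minimax rate above the threshold, with no regularity of the nonvanishing Fourier transform of the kernel.

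*Key words and phrases:* Abstract inverse estimation, van Trees inequality, minimax rate, convex parameter set, Rademacher type, deconvolution.

## 1. Introduction and preliminaries

This paper deals with abstract inverse estimation over general convex sets, and with noisy convolution on groups as the principal special case. For such models van Rooij and Ruymgaart (2001) showed that the van Trees inequality gives the true rate of convergence. Their parameter set is a hyperrectangle in the spectral domain of the operator, with sides tied to the spectrum. We show that for rates faster than $n^{-1/2}$ no relation between the set and the operator is needed, and that convexity is enough.

Let $\mathbb H$ and $\mathbb L$ be real separable Hilbert spaces. Let $\Theta\subset\mathbb H$ be bounded and convex, fix $\theta_0\in\Theta$, and let $K$ be an injective linear map from the span of $\Theta$ into $\mathbb L$. We observe $n$ independent copies of a random element $X$ with density $f_\theta$, $\theta\in\Theta$, relative to a $\sigma$-finite measure $\mu$. The minimax mean integrated square error (MISE) is

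$$\mathcal R(n):=\inf_{\hat\theta}\sup_{\theta\in\Theta}\boldsymbol E_\theta\|\hat\theta-\theta\|^2.\tag{1.1}$$

Two assumptions, with a constant $M\ge1$, link the data to $K$. First, the output $K\theta$ can be estimated without bias: there are statistics $\hat p_v(X)$, linear in $v\in\mathbb L$, such that

$$\boldsymbol E_\theta\hat p_v=\langle K\theta,v\rangle,\qquad \boldsymbol E_\theta\hat p_v^2\le M\|v\|^2,\qquad\theta\in\Theta.\tag{1.2}$$

Second, the data contain no more information than $K$ allows:

$$\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2d\mu\le M\|K\theta-K\theta'\|^2,\qquad\theta,\theta'\in\tfrac12(\theta_0+\Theta).\tag{1.3}$$

These take over the roles of conditions (2.2) and (2.8) in van Rooij and Ruymgaart (2001), from which we also take the following two models. In both, $\mathbb G$ is a second countable locally compact Abelian group with Haar measure $\mu_{\mathbb G}$, $\mathbb H=L^2(\mu_{\mathbb G})$, and $K\theta=w\circledast\theta$ is convolution with a known kernel $w$.

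*Example 1.1.* In indirect density estimation $X=Z\oplus E$, where $Z$ and $E$ are independent with densities $\theta$ and $w$. Thus $f_\theta=w\circledast\theta$.

*Example 1.2.* In indirect regression $X=(Y,Z)$ with $Y=(w\circledast\theta)(Z)+E$. The design variable $Z$ has known density $f_1$. The real error $E$ is independent of $Z$ and has known density $f_2$, mean $0$ and variance $\sigma^2<\infty$.

We now define the van Trees bound. A *submodel* consists of a Lipschitz map $\psi:\mathbb R^d\to\Theta$ whose range spans a finite dimensional space, together with a positive $C^1$ probability density $\varpi$ on $\mathbb R^d$ with finite Fisher information. Writing $\dot\psi$ for the derivative and $*$ for the adjoint, put

$$D:=\int\dot\psi\,\varpi,\qquad\mathcal I:=\int(K\dot\psi)^*(K\dot\psi)\,\varpi,\qquad\mathcal J:=\int\frac{\nabla\varpi\,\nabla\varpi^*}{\varpi}.$$

The best bound that the inequality of van Trees (1968) and Gill and Levit (1995) provides in this way is

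$$\mathcal V(n):=\sup\operatorname{tr}D(n\mathcal I+\mathcal J)^{-1}D^*,\qquad n>0,\tag{1.4}$$

where the supremum is over all submodels of all dimensions. Note that $\mathcal V(n)$ is nonincreasing and $n\mathcal V(n)$ is nondecreasing.

Our main result is that, under (1.2) and (1.3), for every $a>1/2$ and every $n$,

$$\frac1{4M}\mathcal V(n)\le\mathcal R(n)\le C_aM\sup_{t\ge1}t^a\,\mathcal V(tn).\tag{1.5}$$

The constant $C_a$ depends on $a$ alone. Hence, for $r>1/2$, the minimax risk is of order $n^{-r}$ if and only if the van Trees bound is. If $\Theta$ is the unit ball of a space of type $p>1$, the exponent $1/2$ improves to $1-p/2$, with a constant depending on the space, and Gaussian priors on linear submodels suffice. Both exponents are best possible.

For real linear functionals on convex sets, Donoho and Liu (1991) showed that a standard lower bound, based on testing, is attained. For global loss the general results known to us restrict either the operator or the set. When $K$ is the identity and the noise is Gaussian, Neykov (2023) characterizes the rate over every bounded convex set by local entropy. Related results are in Neykov (2025), for bodies of type 2, and in Pathak and Zhivotovskiy (2026), who connect the rate with Gaussian width. Diagonal problems are treated by Pinsker (1980) and Donoho *et al.* (1990), and problems with a wavelet-vaguelette decomposition by Donoho (1995). For general operators, Pathak *et al.* (2024) obtain sharp bounds over ellipsoids. Juditsky and Nemirovski (2018) allow intersections of ellipsoids and related sets, at the price of a logarithmic factor. Young (2026) improves the constants in the van Trees inequality itself. We know of no earlier converse that covers all operators and all convex sets.

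Several ideas in the proof come from elsewhere. Isolating the linear part of a Hermite expansion by a polynomial weight is a device from the theory of $K$-convexity (Pisier (1989)). Decomposing a measure into random tilts is in the spirit of Eldan (2013). The passage to Gaussian noise is a "less noisy" comparison in the $\chi^2$ form of Makur and Polyanskiy (2018). Thresholds analogous to our $1/2$ occur in Milman and Pisier (1987) and in Birgé and Massart (1993).

The abstract theory is in Section 2. It is applied to convolution in Section 3, and Section 4 contains examples, the first of which shows that the thresholds are exact. Our upper bounds rest on the minimax theorem, so they do not supply an algorithm. Adaptation is not considered.

## 2. Sharpness of the van Trees bound for general abstract models

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, order symmetric matrices in the usual way, and let $g$ denote a standard Gaussian vector.

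Call $\Theta$ a *ball* if $\Theta-\theta_0$ is the closed unit ball of a Banach space $\mathbb B\subset\mathbb H$. In that case we also consider

$$\mathcal V_0(n):=\sup\Big\{\operatorname{tr}L\{I+n(KL)^*KL\}^{-1}L^*:\ \boldsymbol E\|Lg\|_{\mathbb B}^2\le1\Big\},\tag{2.1}$$

where $L$ runs through the linear maps $\mathbb R^d\to\mathbb B$, $d\in\mathbb N$. This is the expression in (1.4) for linear maps with a standard Gaussian prior, the constraint being imposed in mean square. It has the same monotonicity properties as $\mathcal V$. We begin with the lower bounds, which are essentially classical.

**THEOREM 2.1.** *Under* (1.3) *we have $\mathcal V(n)\le4M\mathcal R(n)$. If $\Theta$ is a ball, then $\mathcal V_0(n)\le9\mathcal V(n)$.*

PROOF. Fix a submodel and give the parameter the value $\phi(u):=(\theta_0+\psi(u))/2$. We may assume that $\hat\theta$ takes values in the closure of $\Theta$. For a unit vector $e$ put $T:=\langle\hat\theta,e\rangle$, $\tau(u):=\boldsymbol E_uT$ and $\varphi:=\langle\phi,e\rangle$. If $s_u$ is the square root of the density of the sample, then

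$$\tau(u')-\tau(u)=\int(T-\tau(u))(s_{u'}+s_u)(s_{u'}-s_u).$$

By (1.3), $\|s_{u'}-s_u\|^2\le nM\|K\psi(u')-K\psi(u)\|^2/4$. Hence $\tau$ is Lipschitz, and $(\partial_v\tau)^2\le nM\|K\dot\psi v\|^2\operatorname{Var}_uT$ almost everywhere. Integration by parts gives

$$\tfrac12\langle Dv,e\rangle=\int\partial_v\tau\,\varpi+\int(\tau-\varphi)\,\partial_v\varpi ,$$

so that, by the Cauchy–Schwarz inequality,

$$\tfrac14\langle Dv,e\rangle^2\le v^*(nM\mathcal I+\mathcal J)v\int\boldsymbol E_u(T-\varphi)^2\,\varpi .$$

Optimizing over $v$ and summing over an orthonormal basis yields $4\mathcal R(n)\ge\mathcal V(Mn)\ge\mathcal V(n)/M$.

Next let $L$ be as in (2.1) and put $L_1:=L\{I+n(KL)^*KL\}^{-1/2}$. The trace in (2.1) equals $|L_1|^2$, and $n(KL_1)^*KL_1\le I$. Moreover $\boldsymbol E\|L_1g\|_{\mathbb B}^2\le1$, because $Lg$ is distributed as $L_1g$ plus an independent centered vector.

Let $\Pi$ be the Euclidean projection onto the convex set $\{u:\|L_1u\|_{\mathbb B}\le2\}$. Almost everywhere $\dot\Pi$ is symmetric with $0\le\dot\Pi\le I$. It equals $I$ on the interior of that set, which has Gaussian measure at least $3/4$. Thus $\boldsymbol E\dot\Pi(g)\ge\frac34I$. The submodel $\psi:=\theta_0+\frac12L_1\Pi$ with the standard Gaussian prior has $|D|^2\ge\frac9{64}|L_1|^2$ and $n\mathcal I+\mathcal J\le\frac54I$. Therefore $\mathcal V(n)\ge\frac9{80}|L_1|^2$. ∎

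For the upper bounds we first pass to Gaussian noise. Let $b(\pi,N)$ be the Bayes risk of the prior $\pi$, for the loss in (1.1), when $K\theta$ is observed in Gaussian white noise of level $N^{-1/2}$ on $\mathbb L$.

**LEMMA 2.1.** *Under* (1.2) *we have $\mathcal R(n)\le2\sup_\pi b(\pi,n/(16M))$, where the supremum is over the finitely supported priors on $\Theta$.*

PROOF. We may take $\mu$ to be a probability measure. The estimators with values in the closure of $\Theta$ form a weakly compact convex subset of $L^2(\mu^n;\mathbb H)$. On this set each risk is convex and, by Fatou's lemma, weakly lower semicontinuous. By the minimax theorem of Fan (1953), $\mathcal R(n)$ is the supremum of the Bayes risks of finitely supported priors.

Fix a finite support, and let $v_1,\dots,v_d$ be an orthonormal basis for the span of the corresponding $K\theta$. Put $x:=M^{-1/2}(\langle K\theta,v_j\rangle)_j$ and $\xi:=M^{-1/2}(\hat p_{v_j})_j$. Then $\boldsymbol E_\theta\xi=x$ and $\boldsymbol E_\theta\xi\xi^*\le I$, so $|x|\le1$.

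We compare two experiments. In $\mathcal P$ one observes a Poisson$(1/2)$ number of copies of $X$, and in $\mathcal G$ one observes $x/4+g$. Take any prior on the fixed support and any real function $\varphi(\theta)$ with prior mean $0$. Let $\bar x:=\boldsymbol Ex$ and $G_j:=\boldsymbol E\,\varphi\cdot(x-\bar x)^{\otimes j}$, so that $G_0=0$.

Given that $\mathcal P$ contains $j$ observations, the statistic $T:=\langle G_j,\bigotimes_{i\le j}(\xi_i-\bar x)\rangle$ satisfies $\boldsymbol E\varphi T=|G_j|^2$. It also satisfies $\boldsymbol ET^2\le4^j|G_j|^2$, since $\boldsymbol E_\theta(\xi-\bar x)(\xi-\bar x)^*\le4I$. It follows that

$$\boldsymbol E\{\boldsymbol E(\varphi\mid\mathcal P)\}^2\ge e^{-1/2}\sum_{j\ge1}\frac{|G_j|^2}{8^jj!}.\tag{2.2}$$

In $\mathcal G$ subtract $\bar x/4$ from the observation and put $z:=(x-\bar x)/4$. The likelihood ratio relative to the standard Gaussian law is $l_\theta(y)=\exp(\langle z,y\rangle-|z|^2/2)$. By Jensen's inequality its prior mean is at least $e^{-1/32}$ for every $y$. Since $\boldsymbol El_\theta(g)l_{\theta'}(g)=e^{\langle z,z'\rangle}$, we obtain

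$$\boldsymbol E\{\boldsymbol E(\varphi\mid\mathcal G)\}^2\le e^{1/32}\sum_{j\ge1}\frac{|G_j|^2}{16^jj!}.\tag{2.3}$$

Because $e^{17/32}<2$, the right side of (2.3) does not exceed that of (2.2). Hence $\mathcal P$ has a quadratic Bayes risk no larger than that of $\mathcal G$, for every prior on the support.

Now start from $n$ independent copies of $\mathcal G$ and replace them by copies of $\mathcal P$ one at a time, each time using the posterior given the other $n-1$ experiments as the prior. This shows that a Poisson$(n/2)$ sample has Bayes risk at most $b(\pi,n/(16M))$. Such a sample has size at most $n$ with probability at least $1/2$, and Bayes risk is nonincreasing in the sample size. The lemma follows. ∎

We come to the main construction, which turns an arbitrary prior into a submodel. Let $\pi$ be a compactly supported prior on $\mathbb R^d$, let $B:\mathbb R^d\to\mathbb H$ be linear, and suppose that $\theta+Z$ is observed, with $Z$ standard Gaussian. Put

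$$\Lambda(y):=\log\int e^{\langle y,\theta\rangle-|\theta|^2/2}d\pi(\theta),\qquad m:=\nabla\Lambda,\qquad A:=\boldsymbol E\nabla^2\Lambda(\theta+Z).$$

Then $m$ is the posterior mean and $A$ is the expected posterior covariance. We have $0\le A\le I$, and the Bayes risk for estimating $B\theta$ is $b:=\operatorname{tr}BAB^*$.

The difficulty is that $b$ is linear in $A$, whereas (1.4) is quadratic in the average derivative of the submodel. Small eigenvalues of $A$ must therefore be amplified, which we do by adding $k$ posterior draws. To stay inside the parameter set we then divide by $k$, which amounts to multiplying the sample size by $k^2$. This is the origin of the exponent $1/2$.

Fix an integer $J\ge2$ and put $\epsilon:=1/J$. For $k\in\mathbb N$ let $h:=k^{-\epsilon/2}$. Take independent variables as follows: $U,W,W_1,\dots,W_k$ standard Gaussian in $\mathbb R^d$; $\theta_1,\dots,\theta_k$ with law $\pi$; and $\kappa_1,\dots,\kappa_k$ uniform on $[0,h]$. Define

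$$y_i(u):=\theta_i+\kappa_iu+(1-\kappa_i^2)^{1/2}W_i .$$

Given all these variables, draw $\theta_1',\dots,\theta_k'$ independently, with $\theta_i'$ from the posterior at the observation $y_i(U)$. Let $\mathcal D:=(\kappa_i,\theta_i,W_i,\theta_i')_{i\le k}$ and $Y:=U+W$, and define

$$\chi_{\mathcal D}(y):=\boldsymbol E\Big[\sum_{i=1}^k\kappa_i\{m(y_i(U))-\theta_i'\}\ \Big|\ \mathcal D,\,Y=y\Big],\qquad Q:=\boldsymbol E\dot\chi_{\mathcal D}(Y).\tag{2.4}$$

**LEMMA 2.2.** *The map $\chi_{\mathcal D}$ is smooth, and its derivative is symmetric with $0\le\dot\chi_{\mathcal D}\le I$. There exists $k\in\mathbb N$ such that*

$$|BQ|^2\ge c_\epsilon\,k^{1-2\epsilon}\,b,\tag{2.5}$$

*where $c_\epsilon>0$ depends only on $\epsilon$.*

PROOF. *Step 1: the derivative.* The posterior at $y$ has density $\exp\{\langle y,\theta'\rangle-|\theta'|^2/2-\Lambda(y)\}$ relative to $\pi$. Hence, given $\mathcal D$ and $Y=y$, the density of $U$ is proportional to $e^{-H}$, where

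$$H(u):=|u|^2-\langle y,u\rangle+\sum_i\{\Lambda(y_i(u))-\kappa_i\langle u,\theta_i'\rangle\}.$$

Under this density $\nabla H(U)$ has mean zero. Consequently

$$\chi_{\mathcal D}(y)=y-2\boldsymbol E(U\mid\mathcal D,Y=y),\qquad\dot\chi_{\mathcal D}(y)=I-2\Sigma,\tag{2.6}$$

where $\Sigma:=\operatorname{Cov}(U\mid\mathcal D,Y=y)$. Since $\nabla^2H\ge2I$, the inequality of Brascamp and Lieb (1976) gives $\Sigma\le I/2$. This proves the first assertion.

Let $C$ be the conditional mean of $\sum_i\kappa_i^2\nabla^2\Lambda(y_i(U))$. The Cramér–Rao inequality for a location family gives $\Sigma\ge(2I+C)^{-1}$, so that $\dot\chi_{\mathcal D}\le C/2$. Each $y_i(U)$ is independent of $\kappa_i$ and distributed as $\theta+Z$. Therefore

$$Q\le\tfrac12kh^2A.\tag{2.7}$$

*Step 2: a lower bound for $Q$.* In view of (2.6) it suffices to find a good estimator of $U$. Let $\theta'$ be a posterior draw at $\theta+Z$, and put $F(z):=\boldsymbol E(\theta'-\theta\mid Z=z)$. The difference $\theta'-\theta$ has mean $0$ and covariance $2A$. Gaussian integration by parts gives $\boldsymbol EF(Z)Z^*=A$. The Hermite expansion of $F$ thus has the form

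$$F(z)=Az+\sum_{j\ge2}F_j(z),\qquad\sum_{j\ge2}\boldsymbol EF_j(Z)F_j(Z)^*\le2A,$$

with $F_j$ in the chaos of degree $j$.

Choose a polynomial $\omega$, depending only on $J$, whose moments $c_j:=\int_0^1\omega(s)s^jds$ satisfy $c_1=1$ and $c_j=0$ for $2\le j<J$. Let $\Omega:=\max_{[0,1]}|\omega|$, and note that $\Omega\ge2$. The statistic

$$S:=\sum_i\omega(\kappa_i/h)(\theta_i'-\theta_i)$$

is a function of $\mathcal D$. Given $U$, its terms are independent and identically distributed. By Mehler's formula their conditional mean is

$$hAU+\sum_{j\ge J}c_jh^jF_j(U).$$

It follows that $\mathcal E:=S-khAU$ is centered and uncorrelated with $U$. Splitting $\mathcal E$ into $S-\boldsymbol E(S\mid U)$ and the remainder, and using $h^{2J}=1/k$, we find

$$\boldsymbol E\mathcal E\mathcal E^*\le2k\Omega^2A+2k^2h^{2J}\Omega^2A=4k\Omega^2A.$$

Put $\beta:=h/(4\Omega^2)$ and $q:=kh\beta=k^{1-\epsilon}/(4\Omega^2)$. The estimator $(2I+qA)^{-1}(Y+\beta S)$ of $U$ has error $(2I+qA)^{-1}(W-U+\beta\mathcal E)$. The second moment matrix of this error is at most $(2I+qA)^{-1}$, and so $\boldsymbol E\Sigma\le(2I+qA)^{-1}$. Together with (2.6) and (2.7) this gives

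$$qA(2I+qA)^{-1}\le Q\le2\Omega^2qA.\tag{2.8}$$

*Step 3: the choice of $k$.* We cannot square (2.8), because $Q$ and $A$ need not commute. Assume $b>0$ and put

$$b_\lambda:=\operatorname{tr}BA\mathbf 1_{[0,\lambda]}(A)B^* .$$

This step function vanishes near $0$, and $b_1=b$. Let $\lambda\in(0,1]$ maximize $\lambda^{-\epsilon}b_\lambda$. Then

$$b_\lambda\ge\lambda^\epsilon b,\qquad b_{\eta\lambda}\le\eta^\epsilon b_\lambda,\qquad\text{where }\eta:=(64\Omega^2)^{-1/\epsilon}.$$

Let $k$ be the least integer for which $q\lambda\ge1$. Since $q<1$ at $k=1$, we also have $q\lambda\le2$.

Write $B=B_0+B_1$ with $B_0:=B\mathbf 1_{[0,\eta\lambda]}(A)$, and consider the Hilbertian seminorm $[T]:=(\operatorname{tr}TQT^*)^{1/2}$. From (2.8) we obtain

$$[B_0]^2\le2\Omega^2q\,b_{\eta\lambda}\le\frac{qb_\lambda}{32},\qquad[B_1]^2\ge\frac q4(b_\lambda-b_{\eta\lambda})\ge\frac{qb_\lambda}8,\qquad[B_1]^2\ge\frac\eta3|B_1|^2 .$$

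In particular $[B_0]\le[B_1]/2$, so that

$$|BQ|\,|B_1|\ge\operatorname{tr}BQB_1^*\ge[B_1]^2-[B_0][B_1]\ge\tfrac12[B_1]^2 .$$

Combining these inequalities with $\lambda\ge1/q$ gives

$$|BQ|^2\ge\frac\eta{12}[B_1]^2\ge\frac\eta{96}\,q\lambda^\epsilon b\ge\frac\eta{96}\,q^{1-\epsilon}b\ge\frac{\eta}{384\,\Omega^2}\,k^{1-2\epsilon}b .$$

This is (2.5). ∎

**THEOREM 2.2.** *Let $\Theta$ be bounded and convex, let $K$ be injective, and assume* (1.2). *For every $a>1/2$ there is a constant $C_a$, depending only on $a$, such that for all $n$*

$$\mathcal R(n)\le C_aM\sup_{t\ge1}t^a\,\mathcal V(tn).\tag{2.9}$$

PROOF. Let $N:=n/(16M)$ and choose $\epsilon=1/J\le a-1/2$. Take a finitely supported prior on $\Theta$ and translate it by $-\theta_0$. Identify the span of the translated support with $\mathbb R^d$ by means of the Euclidean norm $|x|:=N^{1/2}\|Kx\|$, and let $B$ be the inclusion into $\mathbb H$. The white noise experiment then reduces to observing $\theta+Z$, and $b=b(\pi,N)$. Take $k$ from Lemma 2.2.

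For each value of $\mathcal D$ define

$$\psi_{\mathcal D}(y):=\theta_0+\frac1kB\Big\{\chi_{\mathcal D}(y)+\sum_i\kappa_i\theta_i'\Big\}=\theta_0+\sum_i\frac{\kappa_i}kB\,\boldsymbol E[m(y_i(U))\mid\mathcal D,Y=y].$$

The weights $\kappa_i/k$ are nonnegative with sum at most $1$, and $m$ takes values in the convex hull of the translated support. Hence $\psi_{\mathcal D}$ maps into $\Theta$.

As the prior $\varpi$ take the conditional density of $Y$ given $\mathcal D$. Since $W$ is independent of $(U,\mathcal D)$, this is a convolution with the standard Gaussian density, and so $\mathcal J\le I$. Lemma 2.2 gives $k^2N\mathcal I\le I$. Finally $D=k^{-1}B\,\boldsymbol E(\dot\chi_{\mathcal D}(Y)\mid\mathcal D)$. It follows that

$$\mathcal V(k^2N)\ge\frac1{2k^2}\big|B\,\boldsymbol E(\dot\chi_{\mathcal D}(Y)\mid\mathcal D)\big|^2 .$$

Average over $\mathcal D$ and apply Jensen's inequality and (2.5). This yields

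$$b\le\frac2{c_\epsilon}k^{1+2\epsilon}\,\mathcal V(k^2N)\le\frac{32M}{c_\epsilon}(k^2)^a\,\mathcal V(k^2n).$$

Lemma 2.1 completes the proof. ∎

Division by $k$ is wasteful when sums of independent vectors show cancellation. For $1\le p\le2$ let $T_p$ be the type $p$ constant of $\mathbb B$. This is the least number such that

$$\Big(\boldsymbol E\Big\|\sum\varepsilon_ix_i\Big\|_{\mathbb B}^2\Big)^{1/2}\le T_p\Big(\sum\|x_i\|_{\mathbb B}^p\Big)^{1/p}$$

for all finite families, the $\varepsilon_i$ being independent random signs. Let $\mathsf K$ be the Gaussian $K$-convexity constant of $\mathbb B$. This is the least number such that, for all $d$ and all $F:\mathbb R^d\to\mathbb B$, the linear part $F_1(u):=\boldsymbol E\{F(g)\langle g,u\rangle\}$ satisfies

$$\boldsymbol E\|F_1(g)\|_{\mathbb B}^2\le\mathsf K^2\,\boldsymbol E\|F(g)\|_{\mathbb B}^2 .$$

By a theorem of Pisier (1982), $\mathsf K<\infty$ whenever $T_p<\infty$ for some $p>1$. For an arbitrary finite dimensional space, $T_1=1$ and $\mathsf K\le C\log(1+\dim\mathbb B)$. See Pisier (1989, Chapter 2) for both facts in their Gaussian form.

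**THEOREM 2.3.** *Assume* (1.2), *and let $\Theta$ be a ball with $\mathsf KT_p<\infty$ for some $p\in[1,2]$. For every $a>1-p/2$ there is a constant $C_{a,p}$ such that for all $n$*

$$\mathcal R(n)\le C_{a,p}M(\mathsf KT_p)^2\sup_{t\ge1}t^a\,\mathcal V_0(tn).\tag{2.10}$$

PROOF. Proceed as in the previous proof, now with $1-p/2+p\epsilon\le a$. Given $U$ and $(\kappa_i,\theta_i,W_i)_{i\le k}$, the terms of the sum in (2.4) are independent and centered, and their $\mathbb B$-norms are at most $2$. Symmetrization and Jensen's inequality give

$$\big(\boldsymbol E\|\chi_{\mathcal D}(Y)\|_{\mathbb B}^2\big)^{1/2}\le4T_pk^{1/p}.$$

Integration by parts in $W$ shows that $Q=\boldsymbol E\chi_{\mathcal D}(Y)W^*$. Thus $QW$ is the linear part of $\boldsymbol E(\chi_{\mathcal D}(Y)\mid W)$. With $s:=4\mathsf KT_pk^{1/p}$, the map $L:=BQ/s$ therefore satisfies

$$\boldsymbol E\|Lg\|_{\mathbb B}^2\le1,\qquad s^2N(KL)^*KL=Q^2\le I,\qquad|L|^2\ge c_\epsilon s^{-2}k^{1-2\epsilon}b.\tag{2.11}$$

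Hence $\mathcal V_0(s^2N)\ge|L|^2/2$. Because $k\le s^p$, we conclude that

$$b\le\frac{32}{c_\epsilon}(\mathsf KT_p)^2k^{2/p-1+2\epsilon}\,\mathcal V_0(s^2N)\le\frac{512M}{c_\epsilon}(\mathsf KT_p)^2(s^2)^a\,\mathcal V_0(s^2n).$$

Now apply Lemma 2.1. ∎

The consequence for rates of convergence is as follows.

**THEOREM 2.4.** *Assume* (1.2) *and* (1.3), *and let $\delta$ be regularly varying at infinity with index $-r$, where $r>1/2$. Then, as $n\to\infty$,*

$$\mathcal R(n)=\mathcal O(\delta(n))\iff\mathcal V(n)=\mathcal O(\delta(n)),\qquad\mathcal R(n)\asymp\delta(n)\iff\mathcal V(n)\asymp\delta(n).$$

*If $\Theta$ is a ball in a space of type $p>1$, both equivalences hold for every $r>1-p/2$, with either $\mathcal V$ or $\mathcal V_0$.*

PROOF. By Theorem 2.1, $\mathcal R=\mathcal O(\delta)$ implies $\mathcal V=\mathcal O(\delta)$. Suppose conversely that $\mathcal V=\mathcal O(\delta)$, and choose $1/2<a<r'<r$. By Potter's bound, $\delta(tn)\le2t^{-r'}\delta(n)$ for all $t\ge1$ once $n$ is large. Splitting the supremum in (2.9) at $t_0\ge1$ gives

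$$\mathcal R(n)\le Ct_0^a\,\mathcal V(n)+Ct_0^{a-r'}\delta(n),$$

with $C$ independent of $t_0$. Taking $t_0=1$ shows that $\mathcal R=\mathcal O(\delta)$. Taking $t_0$ large shows that $\mathcal R\asymp\delta$ forces $\mathcal V\asymp\delta$. The reverse implication follows from Theorem 2.1. For balls use (2.10) and $\mathcal V_0\le9\mathcal V$ in the same way. ∎

## 3. Application to convolution models

We return to Examples 1.1 and 1.2. Let $\Gamma$ be the character group of $\mathbb G$, and let $\tilde w$ be the Fourier transform of $w$. We assume throughout that $\tilde w\ne0$ almost everywhere on $\Gamma$, so that $K$ is injective. No rate of decay and no regularity of $\tilde w$ is required. The set $\Theta$ is convex and bounded in $L^2(\mu_{\mathbb G})$.

In the density model we need the domination condition

$$w\circledast\theta\le M\,w\circledast\theta_0,\qquad\theta\in\Theta.\tag{3.1}$$

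It holds in each of the following situations:

- $\Theta$ is symmetric about $\theta_0$, in which case $M=2$;
- all members of $\Theta$ are bounded by a fixed multiple of $\theta_0$;
- $\mathbb G$ is compact, $w\in L^2(\mu_{\mathbb G})$, and $\theta_0$ is the uniform density.

**THEOREM 3.1.** *In the indirect density model assume* (3.1). *Let $f_0:=w\circledast\theta_0$, and let $\mathbb L$ be the $L^2$ space of the measure $\mu_{\mathbb G}/f_0$ on $\{f_0>0\}$. Then* (1.2) *and* (1.3) *hold, so that Theorems* 2.1–2.4 *apply.*

PROOF. The statistic $\hat p_v:=v(X)/f_0(X)$ has mean $\langle K\theta,v\rangle$. By (3.1) its second moment is at most $M\|v\|^2$. For parameters in $\frac12(\theta_0+\Theta)$ the densities are at least $f_0/2$. Hence

$$\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\le\frac{(f_\theta-f_{\theta'})^2}{2f_0},$$

which gives (1.3). ∎

On a noncompact group the weight $1/f_0$ is not translation invariant, so the Fourier transform does not in general diagonalize $K^*K$. This causes no difficulty, since Section 2 makes no use of a spectral representation. For the same reason the design density in the next theorem need not be bounded above or away from zero.

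**THEOREM 3.2.** *In the indirect regression model let $w\in L^1(\mu_{\mathbb G})\cap L^2(\mu_{\mathbb G})$ and $f_1>0$. Let $f_2$ be absolutely continuous with finite Fisher information $\mathcal I_2$. Then* (1.2) *and* (1.3) *hold with $\mathbb L=L^2(f_1\mu_{\mathbb G})$, so that Theorems* 2.1–2.4 *apply. If $f_1$ is bounded above and away from zero, they also hold with $\mathbb L=L^2(\mu_{\mathbb G})$.*

PROOF. Take $\hat p_v:=Yv(Z)$. Since $|w\circledast\theta|\le\|w\|\,\|\theta\|$ pointwise, the second moment of $\hat p_v$ is at most $(\sigma^2+\|w\|^2\sup_\Theta\|\theta\|^2)\|v\|^2$. The squared Hellinger distance between $f_2$ and its shift by $\tau$ is at most $\mathcal I_2\tau^2/4$, and integration over the design gives (1.3). For the last assertion use $\hat p_v:=Yv(Z)/f_1(Z)$. ∎

Invariance allows a further reduction. Let $\mathbb G$ be compact, with $\mu_{\mathbb G}(\mathbb G)=1$. Let $\Theta$ be a ball, and suppose that translations act isometrically and strongly continuously on $\mathbb B$.

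An *envelope* is an even, finitely supported function $\ell\ge0$ on $\Gamma$. Let $\xi_\ell$ be the real, centered, stationary Gaussian trigonometric polynomial with $\boldsymbol E|\tilde\xi_\ell(\gamma)|^2=\ell^2(\gamma)$. Define

$$\Phi(n):=\sup\Big\{\sum_{\gamma\in\Gamma}\frac{\ell^2(\gamma)}{1+n|\tilde w(\gamma)|^2\ell^2(\gamma)}:\ \xi_\ell\in\mathbb B,\ \boldsymbol E\|\xi_\ell\|_{\mathbb B}^2\le1\Big\}.\tag{3.2}$$

Apart from constants, the sum in (3.2) is the lower bound of van Rooij and Ruymgaart (1996, 2001) for the hyperrectangle with sides $\ell$. The next theorem shows that their expression also governs classes that are far from being hyperrectangles.

**THEOREM 3.3.** *Let $\mathbb G$ and $\Theta$ be as just described, with $\mathbb B$ of type $p>1$. Consider either the density model with $\theta_0=1$, or the regression model of Theorem* 3.2 *with $f_1$ bounded above and away from zero. For every $a>1-p/2$ and all $n$,*

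$$\frac1{36M}\Phi(n)\le\mathcal R(n)\le C_{a,p}M(\mathsf KT_p)^2\sup_{t\ge1}t^a\,\Phi(tn).\tag{3.3}$$

*In particular $\mathcal R(n)\asymp\Phi(n)$ whenever either is of the order of a regularly varying function with index $-r$, $r>1-p/2$.*

PROOF. In both models (1.2) and (1.3) hold with $\mathbb L=L^2(\mu_{\mathbb G})$. If $\xi_\ell=Lg$, the trace in (2.1) equals the sum in (3.2). Hence $\Phi\le\mathcal V_0$, and the lower bound follows from Theorem 2.1.

For the upper bound take a finitely supported prior $\pi$ on the unit ball of $\mathbb B$. Convolve its atoms with an approximate identity consisting of nonnegative trigonometric polynomials of integral $1$. The new atoms remain in the unit ball and converge to the old ones in $L^2(\mu_{\mathbb G})$. Since $b(\pi,N)$ is continuous in the atoms, we may assume that they are trigonometric polynomials.

Next translate $\theta$ by an independent uniform element of $\mathbb G$. This does not decrease $b(\pi,N)$, because revealing that element restores the original problem. The resulting prior is invariant, and it is compactly supported in a finite dimensional invariant subspace of $\mathbb B$.

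Apply the proof of Theorem 2.3 to this prior. Translations preserve the norm $N^{1/2}\|K\cdot\|$ and the joint law of all the variables in (2.4). Hence $Q$ commutes with translations, and the Gaussian polynomial $Lg$ in (2.11) is stationary. It is thus distributed as $\xi_\ell$ for some envelope $\ell$. By (2.11),

$$\boldsymbol E\|\xi_\ell\|_{\mathbb B}^2\le1,\qquad s^2N|\tilde w|^2\ell^2\le1,\qquad\sum_\gamma\ell^2(\gamma)=|L|^2 .$$

So $\Phi(s^2N)\ge|L|^2/2$, and the rest of that proof applies with $\Phi$ in place of $\mathcal V_0$. The last assertion follows as in Theorem 2.4. ∎

## 4. Some examples

The first example shows that the thresholds $1/2$ and $1-p/2$ cannot be improved, even for compact sets. In the second we evaluate (3.2) for classes of $L^p$ type.

*Example 4.1.* Let $\mathbb H=\mathbb L=\ell^2$ and $K=I$, and let $X_j-\theta_j$, $j\in\mathbb N$, be independent standard normal. For $1\le p<2$ and numbers $1\ge a_j\downarrow0$ consider the compact ball

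$$\Theta:=\Big\{\theta:\sum_j|\theta_j/a_j|^p\le1\Big\}.$$

The space $\mathbb B$ is isometric to $\ell^p$ and has type $p$. Conditions (1.2) and (1.3) hold with $M=2$.

Take any submodel, let $\tau:=n^{-1/2}$, and let $\bar\psi_j$ be the coordinate $\psi_j$ clipped to $[-\tau,\tau]$. Integrating by parts in the contribution of $\bar\psi_j$ only, we find for every $v$ that

$$\Big|\int\partial_v\psi_j\,\varpi\Big|\le\Big(\int_{\{|\psi_j|>\tau\}}\varpi\Big)^{1/2}(v^*\mathcal Iv)^{1/2}+\Big(\int\bar\psi_j^2\,\varpi\Big)^{1/2}(v^*\mathcal Jv)^{1/2}.$$

The $j$th diagonal entry of $D(n\mathcal I+\mathcal J)^{-1}D^*$ is therefore at most

$$\frac1n\int_{\{|\psi_j|>\tau\}}\varpi+\int\bar\psi_j^2\,\varpi\le2n^{-(1-p/2)}\int|\psi_j|^p\,\varpi .$$

Summation over $j$ gives

$$\mathcal V(n)\le2n^{-(1-p/2)}.\tag{4.1}$$

On the other hand, let $N:=\lceil4e^{2n}\rceil$ and consider the points $a_Ne_1,\dots,a_Ne_N$ of $\Theta$, where the $e_j$ are the unit vectors. Their mutual distances equal $\sqrt2\,a_N$, and the Kullback–Leibler divergences between the corresponding samples are at most $n$. Fano's inequality yields

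$$\mathcal R(n)\ge a_N^2/4.\tag{4.2}$$

By letting $a_j$ decrease slowly we can make $\mathcal R(n)$ tend to zero as slowly as we please, while (4.1) remains in force. Thus (2.10) fails at $a=1-p/2$. Taking $p=1$, we see that (2.9) fails at $a=1/2$. The first equivalence in Theorem 2.4 fails at the corresponding values of $r$. The mechanism is the familiar cost of locating sparse coordinates (Donoho and Johnstone (1994)). Theorem 2.4 shows that above the threshold neither this nor any other mechanism can separate the two rates.

*Example 4.2.* Consider the regression model of Theorem 3.3 on an arbitrary compact metrizable Abelian group, and let $1<p\le2$. Let $\alpha>0$ be an even function on $\Gamma$ whose Fourier multiplier $M_\alpha$ maps $L^p(\mu_{\mathbb G})$ boundedly into $L^2(\mu_{\mathbb G})$. Put

$$\Theta:=\{M_\alpha f:\|f\|_p\le1\}.$$

Then $\mathbb B$ is isometric to $L^p(\mu_{\mathbb G})$ and has type $p$. A stationary process has constant variance, so $\boldsymbol E\|\xi_\ell\|_{\mathbb B}^2\asymp\sum\ell^2/\alpha^2$. We claim that

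$$\Phi(n)\asymp\Psi(n):=\inf_{\delta>0}\Big\{\delta+\frac1n\sum_{\alpha^2(\gamma)>\delta}|\tilde w(\gamma)|^{-2}\Big\}.\tag{4.3}$$

For the upper bound split the sum in (3.2) according to whether $\alpha^2>\delta$. For the lower bound take $\delta=\Psi(n)/2$, so that the second term in (4.3) is at least $\delta$. There is then an envelope supported in $\{\alpha^2>\delta\}$ with $n|\tilde w|^2\ell^2\le1$ and $\sum\ell^2=\delta/2$. It satisfies $\sum\ell^2/\alpha^2\le1$, and it makes the sum in (3.2) at least $\delta/4$. This proves (4.3).

By Theorem 3.3, $\mathcal R(n)\asymp\Psi(n)$ whenever $\Psi$ is of regularly varying order with index $-r$, $r>1-p/2$. No wavelet basis and no relation between $\alpha$ and $\tilde w$ enters the argument.

For instance, on $\mathbb T^d$ the choice $\alpha(j)=(1+|j|^2)^{-s/2}$ gives the $L^p$ Sobolev ball. Let the kernel satisfy only the averaged condition $\sum_{|j|\le N}|\tilde w(j)|^{-2}\asymp N^{2\beta+d}$, however erratic the individual coefficients may be. Then

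$$\mathcal R(n)\asymp n^{-2s/(2s+2\beta+d)},\qquad\text{provided that}\quad s>(2\beta+d)\Big(\frac1p-\frac12\Big).\tag{4.4}$$

The proviso is simply $r>1-p/2$ written out. It coincides with the smoothness condition in Donoho (1995) for homogeneous operators on Besov bodies. The familiar boundary of the dense zone is thus an instance of the general threshold set by the type of the space.
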